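# The minimax trade-off between model size, majority data, and minority error

Claude

*Autonomous unpublished manuscript*

## Abstract

Sagawa et al. (2020) observed that low worst-group error seems to require giving up either large models or most of the majority data. We determine when this tension binds every learning algorithm. We study binary classification with group labels available only during training, for model families that include linear classifiers, decision trees and two-layer ReLU networks. Each size $K$ is assumed to offer one model with excess error at most $\psi(K)$ on every group. For any such curve $\psi$, any noise bounds and any fixed number of groups, we characterize the per-group errors that can be guaranteed in the worst case, up to constants in the errors and logarithms in the sample sizes. With $\psi(K)=K^{-\alpha}$ and unrestricted label noise, there is a transition at $\alpha=1$. For $\alpha\le1$, a learner that keeps the minority at its optimal rate cannot beat the error exponent of subsampling, even on the majority. For $\alpha>1$, a computationally inefficient ensemble beats subsampling by a polynomial factor, but no learner attains both groups' optimal rates.

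## 1 Introduction

Larger models and larger training sets both tend to lower average test error. Sagawa et al. (2020) found that they do not combine well for minority groups. A small reweighted model trained on everything had low worst-group error, as did a large model trained on a balanced subsample. A large model trained on everything did not. They explained this through the inductive bias of max-margin classifiers, and asked for methods that profit from both model size and the full data.

Later work removed this bias in particular settings by changing the loss (Kini et al., 2021; Wang et al., 2022; Lu et al., 2022). This leaves the underlying question open. A large group can afford a large model, and a small group cannot. Can a single classifier give each group the accuracy that its own sample size would allow?

We answer this question in the minimax sense, over all learners. We assume that some model of size $K$ has excess error at most $\psi(K)$ on all groups at once. When $\psi$ tends to zero, the groups therefore have no conflict at the population level. Our main result (Theorem 1) is an explicit condition that decides which per-group errors can be guaranteed. It is tight up to logarithmic factors in the sample sizes and a factor in the errors that depends only on the number of groups.

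For example, take $\psi(K)=K^{-\alpha}$, unrestricted label noise, $m$ minority examples and $m^{1+s}$ majority examples. Let $\beta=\alpha/(2\alpha+1)$. In the table, an entry $\theta$ means worst-case excess error $m^{-\theta+o(1)}$, and the minority is held at its optimal exponent.

| | Minority | Majority |
|---|---|---|
| If the group were known at test time | $\beta$ | $\beta(1+s)$ |
| Subsampling | $\beta$ | $\beta$ |
| Best possible, $\alpha\le 1$ | $\beta$ | $\beta$ |
| Best possible, $\alpha>1$ | $\beta$ | $\beta+(\alpha-1)\min\{\frac{s}{2\alpha},\beta\}$ |

For $\alpha\le1$, the data that subsampling discards cannot even improve the exponent of the group they came from, unless the minority pays for it. For $\alpha>1$, part of their value can be recovered. We do so with an ensemble that overrides a minority-safe baseline only by unanimous vote.

## 2 Setup

**Groups.** There are $G\ge2$ groups, with distributions $P_g$ on $\mathcal X\times\{-1,1\}$. The majority and minority of Sagawa et al. (2020), on which the spurious attribute agrees and disagrees with the label, are the case $G=2$. We do not impose their Gaussian model. Let $R_g(f)=P_g(f(x)\ne y)$, let $R_g^*$ be the Bayes error of group $g$, and let $\mathcal E_g(f)=R_g(f)-R_g^*$.

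**Models.** We fix nested classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$, indexed by size. We make the usual measurability assumptions and require two properties.

* **(H1) Bounded capacity.** For a constant $v\ge1$, the class $\mathcal H_K$ realizes at most $(en)^{vK}$ labelings of any $n$ points.
* **(H2) Memorization.** The space $\mathcal X$ contains a copy of $[0,1]$ and a further point $\circ$. For every union $U$ of at most $K$ closed subintervals of $[0,1]$, single points allowed, some $h\in\mathcal H_K$ equals $-1$ on $U\cup\{\circ\}$ and $+1$ on $[0,1]\setminus U$.

Linear classifiers on the first $2K+1$ features of $x\in\mathbb R^{\mathbb N}$, with $\operatorname{sign}(0)=-1$, satisfy both with $v=3$. For (H2), embed $t\mapsto(1,t,t^2,\dots)$, take $\circ=0$, and use the polynomial $\prod_i(t-a_i)(t-b_i)$, where the $[a_i,b_i]$ are the components of $U$. In a fixed input dimension, both properties also hold for trees with $O(K)$ leaves (using strict and weak splits) and for two-layer ReLU networks with $O(K)$ units.

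**Tasks.** An *approximation curve* is a nonincreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1)$. Given noise bounds $\tau_g\in[0,1/2]$, let $\mathcal T(\psi,\tau)$ be the set of tasks $(P_g)_g$ such that

1. $R_g^*\le\tau_g$ for every $g$;
2. for every integer $K\ge1$, some $h_K\in\mathcal H_K$ has $\max_g\mathcal E_g(h_K)\le\psi(K)$.

The choice $\tau_g=0$ means no label noise, and $\tau_g=1/2$ leaves the noise unrestricted.

**Objectives and metrics.** A learner receives $\lfloor n_g\rfloor$ independent examples from each group, with their group labels. It outputs one classifier $\hat f:\mathcal X\to\{-1,1\}$. It may be randomized, may know $\psi$ and $\tau$, and need not output a member of any $\mathcal H_K$. Interpolating networks of any size are thus allowed. Targets $(\varepsilon_g)_g$ are *achievable from* $(n_g)_g$ if some learner has $\mathbb E\,\mathcal E_g(\hat f)\le\varepsilon_g$ for every group and every task in $\mathcal T(\psi,\tau)$.

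## 3 Low average error can force high worst-group error

Sagawa et al. (2020) gave a setting in which the max-margin classifier has worst-group error at least $2/3$. We begin with an elementary example in which this happens to every learner that is accurate enough on average.

**Proposition 1.** *Let $k=20n_{\min}$ and $\Delta=\psi(k)>0$. There is a random noise-free task in $\mathcal T(\psi,0)$ on which a model of size $k$ makes no errors, and a fixed model of size $1$ has majority error $\Delta$ and minority error $0$. Every learner with $n_{\min}$ minority examples, even one that knows the majority distribution, satisfies*
$$\mathbb E R_{\min}(\hat f)\ \ge\ 0.95-\mathbb E R_{\rm maj}(\hat f)/\Delta .$$

*Proof.* The majority spreads mass $\Delta$ uniformly over $[0,1]$ with label $+1$, and puts the rest on $(\circ,-1)$. The minority is uniform on $k$ independent uniform points $\xi_i\in[0,1]$, with label $-1$. Apply (H2) with $U=\{\xi_1,\dots,\xi_k\}$ and with $U=[0,1]$. This gives the two models and shows that the task lies in $\mathcal T(\psi,0)$.

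Let $A=\{x\in[0,1]:\hat f(x)=-1\}$, and write $|A|$ for its length. Then $R_{\rm maj}(\hat f)\ge\Delta|A|$. Each $\xi_i$ is sampled with probability at most $0.05$, and otherwise $\hat f$ does not depend on it. Hence $\mathbb P(\xi_i\in A)\le\mathbb E|A|+0.05$. ∎

If $n_{\rm maj}\ge n_{\min}$, a learner with expected average error at most $\Delta/8$ on all these tasks therefore has expected minority error at least $0.7$ on one of them. Empirical risk minimization over $\mathcal H_k$ is such a learner once $n_{\rm maj}$ is large.

**Discussion.** Membership in $[0,1]$ acts as a spurious feature. It indicates $+1$ on the majority and $-1$ on the minority, and telling the groups apart takes more minority data than the learner has. This example will turn out to be extremal when there is no label noise. With noise, both the hardest tasks and the best learners are more intricate.

## 4 Theoretical analysis

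### 4.1 Characterization of the achievable errors

For a target $\varepsilon_g$, define the *capacity* of group $g$ by
$$c_g=\frac{n_g\,\varepsilon_g^2}{\tau_g+\varepsilon_g}.$$
Up to constants, this is the largest size $K$ whose usual estimation error $\sqrt{\tau_gK/n_g}+K/n_g$ stays below $\varepsilon_g$. Our condition is the following.

> **Condition (★).** For all groups $g,g'$, possibly equal, with $\varepsilon_g\le\varepsilon_{g'}$, there is a real $B\in[1,\,1+\tau_{g'}/\varepsilon_{g'}]$ such that
> $$\psi\Big(\min\Big\{\frac{c_g}{B},\ B\,c_{g'}\Big\}\Big)\le\frac{\varepsilon_g}{B}.$$

For $g=g'$, it reduces to $\psi(c_g)\le\varepsilon_g$, the requirement for learning group $g$ alone. The other pairs describe the cost of sharing a classifier.

**Theorem 1.** *Assume (H1) and (H2). There is a constant $C$, depending only on $v$, such that the following holds for every approximation curve $\psi$ and all $\tau_g\in[0,1/2]$, $\varepsilon_g\in(0,1/2]$ and $n_g\ge1$. Let*
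$$L_+=C\log(2\max_g n_g),\qquad L_-=C\log(1/\min_g\varepsilon_g).$$

*(a) If (★) holds, then $(42G^2\varepsilon_g)_g$ is achievable from $(L_+n_g)_g$.*

*(b) If (★) fails, then $(\varepsilon_g/10)_g$ is not achievable from $(n_g/L_-)_g$. This remains true on the tasks in which all groups share one conditional law of $y$ given $x$ and one finite-size model is Bayes optimal for all groups.*

The full proof is in Appendix A. The rest of this section presents its two main ingredients. We call the group with the smaller target $P$, with $n$ examples and target $\Delta$. The other group is $Q$, with $m$ examples and target $\varepsilon\ge\Delta$. Typically $P$ is the majority.

### 4.2 An intuitive story

At $B=1$, the condition asks for one model size that both groups can afford and that is accurate enough for $P$. Larger values of $B$ allow sizes that $Q$ cannot afford by itself.

To see informally why this is possible, start from a baseline that is good for $Q$. Take about $B$ models of size $K$, and change the baseline's prediction only where all of them ask for it. Each member may block some useful changes, so $P$ pays approximation error $B\psi(K)$ and must support $BK$ parameters.

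Now suppose the changes harm $Q$. Then the good model $h_K$ would block the harmful ones, so the ensemble would gain by recruiting it. The sample from $Q$ only has to detect the value of this one addition. It does not have to control the whole ensemble. At the largest $B$, group $Q$ tolerates size $m\varepsilon$, as if its labels were noise-free.

### 4.3 Protecting the minority with vetoes

Fix a baseline $f_0$, a set $\mathcal C$ of $N$ classifiers, and weights $\lambda_P,\lambda_Q\in[0,1/4]$. For $\omega\subseteq\mathcal C$, let
$$F_\omega=\{x: h(x)\ne f_0(x)\text{ for all }h\in\omega\}.$$
Let $f_\omega$ equal $-f_0$ on $F_\omega$ and $f_0$ elsewhere. For a training example $(x_i,y_i)$ from group $g_i$, put $u_i=-y_if_0(x_i)$. The *veto ensemble* is $\hat f=f_{\hat\omega}$, where $\hat\omega$ is drawn with probability proportional to
$$w(\omega)=N^{-|\omega|}\Lambda(\omega),\qquad \Lambda(\omega)=\prod_i\big(1+\lambda_{g_i}u_i\mathbf 1[x_i\in F_\omega]\big).$$

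**Proposition 2 (Error of the veto ensemble).** *Let $P,Q$ be arbitrary distributions, with $n$ and $m$ examples. Put $\kappa=1+\log N$, $W_P=n\lambda_P$ and $W_Q=m\lambda_Q$. For any $h^*\in\mathcal C$, with $e_g=\mathcal E_g(h^*)$,*
$$\sum_{g\in\{P,Q\}}W_g\,\mathbb E\,\mathcal E_g(\hat f)\le2\kappa+\sum_{g\in\{P,Q\}}W_g\,(3e_g+8\lambda_gR_g^*).\tag{1}$$
*If $\lambda_Q>0$, then also*
$$\mathbb E\,\mathcal E_Q(\hat f)\le\mathcal E_Q(f_0)+e_Q+\frac{2(\kappa+W_Pe_P)}{W_Q}+\frac3m.\tag{2}$$

Bound (2) contains no noise term. We can therefore weight $Q$ far more heavily than (1) alone would permit.

*Proof sketch.* For (1), compare $\hat\omega$ with $\{h^*\}$. For (2), compare it with $\hat\omega\cup\{h^*\}$. The weights of ensembles containing $h^*$ do not depend on the examples in the region where $h^*$ vetoes. They can thus serve as a prior for that region, which is where nearly all harm to $Q$ occurs. See Appendix A.1. ∎

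### 4.4 Hiding the minority at many scales

**Proposition 3 (Hard tasks).** *Let $0<\Delta\le\varepsilon\le1/2$, $c_Q\ge1$ and $c_P\ge4c_Q$. Put $\bar B=\min\{1+\tau_Q/\varepsilon,\sqrt{c_P/c_Q}\}$, and suppose that*
$$\psi(Bc_Q)>\Delta/B\quad\text{for all }B\in[1,\bar B].\tag{3}$$
*Let $L\ge C\log(1/\varepsilon)$ for a large absolute constant $C$. There is a random task in $\mathcal T(\psi,\tau)$, of the kind described in Theorem 1(b), on which every learner with $n/L$ and $m/L$ examples satisfies*
$$4\,\mathbb E\,\mathcal E_P(\hat f)/\Delta+2\,\mathbb E\,\mathcal E_Q(\hat f)/\varepsilon\ge0.9 .$$

*Proof sketch.* Group $Q$ prefers the label $-1$ on a random Cantor-type set, and group $P$ prefers $+1$ around it. Doubling the model size halves the length of a cover of this set, so (3) puts the task in $\mathcal T(\psi,\tau)$. Label noise hides the set at every scale. A learner can then cover the set only by covering a comparable fraction of the whole interval. See Appendix A.3. ∎

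## 5 Subsampling

We first give two cases in which the freedom to choose $B$ is of no use.

**Corollary 1 (One size for all groups).** *Suppose that all $\tau_g=0$, or that $K\psi(K)$ is nondecreasing. Then (★) is equivalent to*
$$\psi\big(\min_gc_g\big)\le\min_g\varepsilon_g .$$

*Proof.* This inequality gives (★) with $B=1$. Conversely, apply (★) to a group $g$ of smallest target and a group $g'$ of smallest capacity. Without noise, $B=1$ is forced. In the other case, $\psi(c_{g'})\le B\psi(Bc_{g'})\le\varepsilon_g$. ∎

In these cases the group with the least capacity limits the accuracy of every group, however much data the others have. For faster-decaying curves and noisy labels, the picture changes.

**Corollary 2 (The transition at $\alpha=1$).** *Assume (H1) and (H2). Fix $\alpha,s>0$, let $\psi(K)=\min\{1,K^{-\alpha}\}$, and leave the noise unrestricted. Take $m\to\infty$ minority examples and $m^{1+s}$ majority examples. Put*
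$$\beta=\frac{\alpha}{2\alpha+1},\qquad\theta=\beta+(\alpha-1)_+\min\Big\{\frac s{2\alpha},\,\beta\Big\}.$$
*Some learner has worst-case expected excess error at most $m^{-\beta+o(1)}$ on the minority and $m^{-\theta+o(1)}$ on the majority. The exponent $\beta$ is optimal. Every learner that attains it has worst-case majority excess error at least $m^{-\theta-o(1)}$.*

*Proof.* Here $n_g\varepsilon_g^2\le c_g\le2n_g\varepsilon_g^2$. The diagonal case of (★) for the minority thus reads $\varepsilon\gtrsim m^{-\beta}$. Set $\varepsilon=m^{-\beta}$, $\Delta=m^{-d}$ with $d\ge\beta$, and $B=m^b$. Up to constant factors, the off-diagonal case asks for some $b\in[0,\beta]$ with
$$d\le\beta+(\alpha-1)b,\qquad d\le\beta(1+s)-\frac{\alpha+1}{2\alpha+1}\,b .$$
The second inequality also implies the diagonal case for the majority.

For $\alpha\le1$, the best choice is $b=0$. For $\alpha>1$, the first bound increases in $b$, the second decreases, and they meet at $b=s/(2\alpha)$. In both cases the largest feasible $d$ is $\theta$. Factors $m^{o(1)}$ in the targets or sample sizes change these constraints by $o(1)$, so Theorem 1 gives the claims. ∎

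A balanced subsample corresponds to $s=0$, where the same calculation gives exponent $\beta$ on both groups. So, with the minority held at its optimal exponent, **subsampling is optimal for the majority exactly when $\alpha\le1$.** For every $\alpha$ we have $\theta<\beta(1+s)$, because $(\alpha-1)/(2\alpha)<\beta$. The majority never reaches the rate it would have alone.

The minority contributes only $m^{-s-\beta+o(1)}$ to the excess error averaged in the training proportions. Hence $\theta$ is also the best exponent for average excess error under the same constraint.

## 6 Related work

**Overparameterization and worst-group error.** Modified losses can help interpolating models on minority groups (Kini et al., 2021; Wang et al., 2022; Lu et al., 2022). Lai and Muthukumar (2024) find a trade-off between average and worst-group error within a family of linear interpolators. Wald et al. (2023) show that linear interpolation with a margin can preclude invariance. Our lower bounds do not restrict the learner.

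**Subsampling.** Idrissi et al. (2022) document the empirical strength of subsampling. The closest theoretical result is by Chatterji et al. (2022), who prove it minimax optimal for balanced test error in one-dimensional Lipschitz classification, under label shift or low overlap. That criterion is dominated by the minority, so it does not reveal whether the majority could be served better at the same time. Theorem 1 describes the whole vector of group errors.

**Learning with several groups.** Multi-distribution learning usually fixes one class (Blum et al., 2017; Hanashiro et al., 2026). Multi-group learning obtains group-specific rates when the groups are known subsets of the input space (Tosh and Hsu, 2022; Sun et al., 2026). Fallah et al. (2025) study estimation along a population-level fairness–accuracy frontier in linear regression. Hanneke et al. (2023) prove limits on model selection for one target distribution when transfer parameters are unknown. Our obstruction persists when $\psi$ and $\tau$ are known.

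**Techniques.** Goldwasser et al. (2020) use unanimous ensembles for selective classification. Our product weights are those of Prod (Cesa-Bianchi et al., 2007), which Even-Dar et al. (2008) and Sani et al. (2014) use to protect a baseline online. Bound (1) is a standard PAC-Bayes argument (Catoni, 2007). The private set cover algorithm of Gupta et al. (2010) suggested that randomized selection could avoid paying for each ensemble member. The second-moment recursion in Appendix A.3 follows the style of reconstruction and detection on trees (Evans et al., 2000; Arias-Castro et al., 2008). The reduction to pairs of groups is a quantitative form of an argument of Baker and Pixley (1975).

## 7 Discussion

In the worst case over $\mathcal T(\psi,\tau)$, the tension observed by Sagawa et al. (2020) cannot be removed by a better loss or inductive bias. Its strength depends on the label noise and on how fast accuracy improves with model size.

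The results have two main limits. First, the lower bounds use constructed tasks. They do not rule out gains on a particular dataset, or under extra structure such as a known split into core and spurious features. Second, the veto ensemble is tuned using $\psi$ and $\tau$, and we give no efficient way to sample it. Whether a gradient-based method can attain the $\alpha>1$ exponent remains open.

## Appendix A. Proof of Theorem 1

We prove part (a) in Sections A.1 and A.2, and part (b) in Sections A.3 and A.4.

### A.1 Proof of Proposition 2

Let $u=-yf_0(x)$. For $A\subseteq\mathcal X$, let $\nu_g(A)=\mathbb E_g[u\mathbf 1_A(x)]$. This is the reduction in error from flipping $f_0$ on $A$, so
$$\mathcal E_g(f_\omega)=\mathcal E_g(f_0)-\nu_g(F_\omega).$$
Let $V=\{h^*=f_0\}$, $F^*=\mathcal X\setminus V$ and $Z=\sum_\omega w(\omega)$. Flipping $h^*$ on any set reduces its error by at most $e_g$. Hence
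$$\nu_g(A)\le e_g\ \text{ for }A\subseteq V,\qquad-\nu_g(A)\le e_g\ \text{ for }A\subseteq F^*.\tag{4}$$

**Proof of (1).** Fix $\omega$, and consider one example from group $g$, with $\lambda=\lambda_g$. We have
$$\frac1{1+\lambda u}=1-\lambda u+\frac{\lambda^2}{1+\lambda u}\le1-\lambda u+2\lambda^2.$$
Therefore
$$\mathbb E_g\frac{1+\lambda u\mathbf 1_{F_\omega}}{1+\lambda u\mathbf 1_{F^*}}\le1+\lambda\big(e_g-\mathcal E_g(f_\omega)\big)+2\lambda^2P_g(F^*\setminus F_\omega).$$
On $F^*\setminus F_\omega$, one of $h^*$ and $f_\omega$ errs. This set thus has probability at most $2R_g^*+e_g+\mathcal E_g(f_\omega)$. Using $\lambda\le1/4$ and independence of the examples, we get $\mathbb E[\Lambda(\omega)/\Lambda(\{h^*\})]\le e^{-\Psi(\omega)}$, where
$$\Psi(\omega)=\sum_gW_g\Big(\tfrac12\mathcal E_g(f_\omega)-\tfrac32e_g-4\lambda_gR_g^*\Big).$$
Since $Z\ge\Lambda(\{h^*\})/N$, it follows that $\mathbb P(\hat\omega=\omega)\le N^{1-|\omega|}e^{-\Psi(\omega)}$. Summing over $\omega$ gives
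$$\mathbb Ee^{\Psi(\hat\omega)}\le N(1+1/N)^N\le e^\kappa.$$
By Jensen's inequality, $\mathbb E\Psi(\hat\omega)\le\kappa$, which is (1).

**Proof of (2).** By (4),
$$\mathcal E_Q(\hat f)\le\mathcal E_Q(f_0)+e_Q-\nu_Q(F_{\hat\omega}\cap V).\tag{5}$$
It remains to bound the last term, and we may assume $Q(V)>0$.

Let $\mathcal F$ record which examples fall in $V$, together with the values of all the other examples. Given $\mathcal F$, the examples in $V$ are independent, with laws $P(\cdot\mid V)$ and $Q(\cdot\mid V)$. Let $n_V$ and $m_V$ be their numbers. Put $\tilde n=n_V/P(V)$, with $\tilde n=0$ if $P(V)=0$, and $\tilde m=m_V/Q(V)$.

Factor $\Lambda=\Lambda_{\rm in}\Lambda_{\rm out}$ according to whether $x_i\in V$. Using $1+t\le e^t$, we have $\mathbb E[\Lambda_{\rm in}(\omega)\mid\mathcal F]\le e^{-\Phi(\omega)}$, where
$$\Phi(\omega)=-\lambda_P\tilde n\,\nu_P(F_\omega\cap V)-\lambda_Q\tilde m\,\nu_Q(F_\omega\cap V).$$

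Let $Z_{\rm out}=\sum_\omega N^{-|\omega|}\Lambda_{\rm out}(\omega)$, which is $\mathcal F$-measurable. Adding $h^*$ to an ensemble leaves $\Lambda_{\rm out}$ unchanged and makes $\Lambda_{\rm in}=1$. Pairing each $\omega\not\ni h^*$ with $\omega\cup\{h^*\}$ therefore gives
$$Z\ \ge\sum_{\omega\ni h^*}N^{-|\omega|}\Lambda_{\rm out}(\omega)=\frac{Z_{\rm out}}{N+1}.$$
It follows that
$$\mathbb P(\hat\omega=\omega\mid\mathcal F)\le(N+1)\,\frac{N^{-|\omega|}\Lambda_{\rm out}(\omega)}{Z_{\rm out}}\,e^{-\Phi(\omega)},$$
so $\mathbb E[e^{\Phi(\hat\omega)}\mid\mathcal F]\le N+1\le e^\kappa$. Jensen's inequality and (4) yield
$$\lambda_Q\tilde m\;\mathbb E\big[-\nu_Q(F_{\hat\omega}\cap V)\mid\mathcal F\big]\le\kappa+\lambda_P\tilde n\,e_P .$$

Since $\mathbb E\tilde n\le n$, the event $\tilde m\ge m/2$ contributes at most $2(\kappa+W_Pe_P)/W_Q$ to the expectation of the last term of (5). That term never exceeds $Q(V)$. By the Chernoff bound, the complementary event contributes at most $Q(V)e^{-mQ(V)/8}\le3/m$. ∎

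### A.2 Proof of Theorem 1(a)

**Reducing to finite classes.** We use the following bound of Blumer et al. (1989). Fix $h\in\mathcal H$, draw $r$ independent inputs, and let $t\ge8/r$. The probability that some $h'\in\mathcal H$ agrees with $h$ on these inputs, yet disagrees with it on a set of mass above $t$, is at most $2\Pi(2r)2^{-rt/2}$. Here $\Pi$ is the growth function of $\mathcal H$. Integrating over $t$ and using (H1), the largest such disagreement in $\mathcal H_K$ has expectation $O(vK\log(er)/r)$.

Fix a pair $P,Q$ as in Section 4.1. Let $\ell=C'\log(2\max_gn_g)$, with $C'$ large in terms of $v$. Split the data into independent blocks, of size $n'=\lceil\ell n\rceil$ for $P$ and $m'=\lceil\ell m\rceil$ for $Q$. We need at most four blocks per group, so $L_+=10\ell$ suffices.

Given a real $K\ge1$, pool one block from each group. Form $\mathcal C$ by choosing one member of $\mathcal H_{\lceil K\rceil}$ for each realizable labeling of the pooled inputs. Let $h^*\in\mathcal C$ be the representative of $h_{\lceil K\rceil}$. For $C'$ large enough, (H1) and the bound above give
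$$\kappa\le\ell K/4,\qquad\mathbb Ee_P\le\psi(K)+K/n,\qquad\mathbb Ee_Q\le\psi(K)+K/m.\tag{6}$$
We then apply Proposition 2 to fresh blocks, conditionally on $\mathcal C$ and $f_0$. Its bounds are linear in $e_P$, $e_Q$ and $\mathcal E_Q(f_0)$, so we may replace these by their expectations.

**The baseline.** By (★), $\psi(c_Q)\le\varepsilon<1$, so $c_Q\ge1$. Run the ensemble with a constant baseline, $K=c_Q$, $W_P=0$ and $W_Q=\ell K/(4\varepsilon)$. Then
$$\lambda_Q=\frac{W_Q}{m'}\le\frac{\varepsilon}{4(\tau_Q+\varepsilon)}\le\frac14,\qquad\mathbb Ee_Q\le2\varepsilon.$$
By (1), the output has expected excess error at most $2\varepsilon+6\varepsilon+2\varepsilon=10\varepsilon$ on $Q$. Call this output $f_0$.

**Two groups.** Take $B$ from (★), and let $K=\min\{c_P/B,Bc_Q\}$. Then $\psi(K)\le\Delta/B$, so $K\ge1$. Also $K\le n\Delta/B$, and $K\le m\varepsilon$ because $B\le1+\tau_Q/\varepsilon$. Run the ensemble on new blocks, with baseline $f_0$ and
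$$W_P=\frac{\ell KB}{4\Delta},\qquad W_Q=\frac{\ell K}{4\varepsilon}.$$
These weights are admissible, since
$$\lambda_P\le\frac{\Delta}{4(\tau_P+\Delta)}\le\frac14,\qquad\lambda_Q\le\frac{B\varepsilon}{4(\tau_Q+\varepsilon)}\le\frac14 .$$
By (6), we have $\mathbb Ee_P\le2\Delta/B$, $\mathbb Ee_Q\le2\varepsilon$ and $\kappa\le W_P\Delta/B=W_Q\varepsilon$. Bound (1) gives
$$\mathbb E\,\mathcal E_P(\hat f)\le\frac{2\Delta}B+\frac{6\Delta}B+2\Delta+\frac{\Delta}{B\varepsilon}(6\varepsilon+2B\varepsilon)\le18\Delta.$$
Bound (2), together with $m'\varepsilon\ge1$, gives
$$\mathbb E\,\mathcal E_Q(\hat f)\le10\varepsilon+2\varepsilon+2\varepsilon+4\varepsilon+3\varepsilon=21\varepsilon.$$
So every pair of groups has a classifier that meets both targets within a factor of $21$.

**Many groups.** If the majority vote of $f_1,f_2,f_3$ differs from the Bayes classifier of group $g$ at a point, then so does $f_1$ or $f_2$. Excess error is the integral of $|\mathbb E_g[y\mid x]|$ over the set of such points. Hence
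$$\mathcal E_g(\operatorname{Maj}(f_1,f_2,f_3))\le\mathcal E_g(f_1)+\mathcal E_g(f_2).\tag{7}$$

We show by induction that any $r\ge3$ groups can be served within a factor of $42(r-2)^2$. Split them into three parts, each of size at least $\lfloor r/3\rfloor$. Build a classifier for each union of two parts, and take the majority vote. Every group is served by two of the three voters, so by (7) the factor at most doubles.

Each union has $r'\ge2$ groups, with $r'-2\le\frac23(r-2)$. The new factor is thus at most
$$2\max\{21,\ 42(r'-2)^2\}\le42(r-2)^2.$$
Inequality (7) is deterministic, so the voters may share training data. ∎

### A.3 Proof of Proposition 3

Let $k=\lfloor c_Q\rfloor$, $J=\lfloor\log_2\bar B\rfloor$ and $M=k4^J$. Then
$$M\ge c_Q\bar B^2/8,\qquad\varepsilon2^J\le\tau_Q+\varepsilon,\qquad J\le\log_2(1/\varepsilon).$$
We distinguish two cases.

* **Case I:** $\bar B=1+\tau_Q/\varepsilon$. Then $M\ge m(\tau_Q+\varepsilon)/8$. Put $M'=M$.
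* **Case II:** $\bar B=\sqrt{c_P/c_Q}<1+\tau_Q/\varepsilon$. Then $J\ge1$ and $M\ge c_P/8$. Let $M'$ be any multiple of $M$ with $M'\ge m(\tau_Q+\varepsilon)/8$.

**The hidden set.** The level-$j$ cells are the $k4^j$ equal subintervals of $[0,1]$. All level-$0$ cells are *active*. Each half of an active cell consists of two cells of the next level, and an independent fair coin makes one of the two active. Let $S_j$ be the union of the $k2^j$ active level-$j$ cells, so that $|S_j|=2^{-j}$. Put $S=S_J$.

Independently, divide $[0,1]$ into $M'$ equal *slots*, and draw one uniform point $\xi_i$ in each. We ignore the endpoints of the slots, which almost surely carry no mass.

**The task.** Group $Q$ has point masses
$$Q(\xi_i,+1)=\frac{\tau_Q}{2M'},\qquad Q(\xi_i,-1)=\frac{\tau_Q+\varepsilon2^J\mathbf 1_S(\xi_i)}{2M'}.$$
Each $\xi_i$ has total mass at most $2(\tau_Q+\varepsilon)/M'\le16/m$.

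Group $P$ has a density on $[0,1]$ for each label.

* In Case I, label $+1$ has density $\Delta/2$ and label $-1$ has density $0$.
* In Case II, label $+1$ has density $(\tau_P+\Delta\mathbf 1_{S^c})/2$ and label $-1$ has density $\tau_P/2$.

Each group puts its remaining mass on $(\circ,-1)$. This mass is positive and does not depend on $S$ or $\xi$. The points $\xi_i$ have $P$-measure zero, so one conditional law of $y$ given $x$ serves both groups.

**The task lies in $\mathcal T(\psi,\tau)$.** The Bayes errors are at most $\tau_g/2$. Let $h^{(j)}\in\mathcal H_{k2^j}$ be the model given by (H2) for $U=S_j$. It has $\mathcal E_Q(h^{(j)})=0$ and $\mathcal E_P(h^{(j)})\le\Delta2^{-j-1}$. We check each size $K$.

* For $K<k$, use $h^{(0)}$, which can be taken in $\mathcal H_1$. By (3), $\psi(K)\ge\psi(c_Q)>\Delta$.
* For $k2^j\le K<k2^{j+1}$ with $j<J$, use $h^{(j)}$. By (3), $\psi(K)\ge\psi(2^{j+1}c_Q)>\Delta2^{-j-1}$.
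* For $K\ge k2^J$, there is a model that is Bayes optimal for both groups. In Case I, take $U$ to be the $k2^J$ points $\xi_i\in S$. In Case II, take $U=S$.

**Poisson sampling.** Give the learner independent Poisson numbers of examples, with means $8n/L$ and $8m/L$. If there are enough, it runs the original learner on the required number. Otherwise it predicts $-1$ everywhere. By the Chernoff bound, a shortage in either group has total probability at most $0.02$.

This change adds at most $0.01\Delta$ to $\mathbb E\,\mathcal E_P$ and nothing to $\mathbb E\,\mathcal E_Q$. It therefore suffices to prove the claim for Poisson data $D$, with $0.94$ in place of $0.9$. We include the learner's random seed in $D$.

**The data reveal little about $S$.** Let $T$ be a uniformly random active level-$J$ cell. By symmetry, $T$ is uniform over all $M$ cells of that level. We claim that the mutual information satisfies
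$$I(T;D)\le192J/L.\tag{8}$$
For $J=0$, the cell $T$ is independent of $D$. So assume $J\ge1$, which implies $\tau_Q\ge\varepsilon$. Since $\xi$ is independent of $T$, we have $I(T;D)\le I(T;D\mid\xi)$. We condition on $\xi$ for the rest of the proof of (8).

Consider the data in one level-$j$ cell. Let $\chi_j$ be the chi-square divergence of their law when the cell is active from their law when it is inactive. The active law is averaged over the coins inside the cell.

For Poisson processes with intensities $\mu_1\ll\mu_0$, the chi-square divergence is $\exp\big(\int(d\mu_1/d\mu_0-1)^2\,d\mu_0\big)-1$. Hence
$$\log(1+\chi_J)\le\frac{8m}L\cdot\frac{\varepsilon^2}{2\tau_Qk}+\mathbf 1_{\text{Case II}}\,\frac{8n}L\cdot\frac{\Delta^2}{2(\tau_P+\Delta)M}\le\frac{16}L+\frac{32}L.$$
For $C$ large, this gives $\chi_J\le96/L\le2/J$.

In one half of an active level-$(j-1)$ cell, the likelihood ratio is the average of two level-$j$ likelihood ratios. Under the inactive law, these are independent, with mean $1$ and variance $\chi_j$. The two halves are independent as well. Therefore
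$$1+\chi_{j-1}=(1+\chi_j/2)^2,$$
which rearranges to
$$\frac1{\chi_{j-1}}=\frac1{\chi_j}-\frac1{4+\chi_j}\ge\frac1{\chi_j}-\frac14 .$$
Since $\chi_J\le2/J$, it follows that $\chi_j\le2\chi_J\le192/L$ for all $j$.

Now generate $T$ by descending through the levels. Start at a uniform level-$0$ cell $T_0$. At step $j$, pick a uniform half $Y_j$ of $T_{j-1}$, and let $T_j$ be the active level-$j$ cell in $Y_j$. The uniform choices carry no information about $D$, and $Y_j$ determines the earlier path. The chain rule gives
$$I(T;D)=\sum_{j=1}^JI(T_j;D\mid Y_j).$$
Conditioning on $Y_j$ fixes only coins at coarser levels. Given $Y_j$, the data outside $Y_j$ are independent of the pair consisting of $T_j$ and the data inside $Y_j$.

Mutual information is at most the average Kullback–Leibler divergence to any fixed law. Take that law to be the inactive law on $Y_j$. The $j$th term is then at most the divergence of one active level-$j$ cell from an inactive one, which is at most $\log(1+\chi_j)\le\chi_j$. This proves (8).

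**One of the groups must suffer.** Let $A=\{x\in[0,1]:\hat f(x)=-1\}$, and put
$$p=\mathbb E\frac{|A\cap T|}{|T|}=2^J\,\mathbb E|A\cap S|.$$
If $T$ were independent of $D$, the first expectation would equal $\mathbb E|A|$. By (8) and Pinsker's inequality, $\big|p-\mathbb E|A|\big|\le0.01$ for $C$ large.

In Case I, $\mathcal E_P(\hat f)\ge\frac\Delta2|A|$. In Case II, $\mathcal E_P(\hat f)\ge\frac\Delta2|A\setminus S|$, and $\mathbb E|A\cap S|\le p/2$ because $J\ge1$. In both cases,
$$\mathbb E\,\mathcal E_P(\hat f)\ge\frac\Delta2\Big(\frac p2-0.01\Big).$$

For $Q$, pick a uniformly random slot inside $S$, and let $\xi^*$ be its point. This point is sampled with probability at most $(8m/L)(16/m)\le0.01$. The sample counts of the slots do not depend on where the points lie within their slots. So if $\xi^*$ is not sampled, it remains uniform in its slot given the data. Hence $\mathbb P(\xi^*\in A)\le p+0.01$, and
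$$\mathbb E\,\mathcal E_Q(\hat f)\ge\frac\varepsilon2\,\mathbb P(\xi^*\notin A)\ge\frac\varepsilon2(0.99-p).$$
Together, the two bounds give $4\,\mathbb E\,\mathcal E_P/\Delta+2\,\mathbb E\,\mathcal E_Q/\varepsilon\ge0.97$. ∎

### A.4 Proof of Theorem 1(b)

Write $L=L_-$. In both constructions below, every unused group is a point mass at $(\circ,-1)$.

**One group has too little data.** Suppose that $\psi(c_g/4)>\varepsilon_g$ for some $g$, and drop the subscript. Fix $k=\lfloor c/4\rfloor+1$ points of $[0,1]$, and draw independent uniform signs $\sigma_1,\dots,\sigma_k$. At the $i$th point, give label $\sigma_i$ mass $(\tau+\varepsilon)/(2k)$ and the other label mass $\tau/(2k)$. Put the remaining mass on $(\circ,-1)$.

The Bayes error is $\tau/2$, and $\mathcal H_k$ contains a Bayes classifier. For $K<k$, the model that predicts $-1$ on all these points and on $\circ$ has excess error at most $\varepsilon/2\le\psi(K)$. So the task lies in $\mathcal T(\psi,\tau)$ and has the required form.

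Changing one sign moves the distribution by a squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ of
$$\frac{(\sqrt{\tau+\varepsilon}-\sqrt\tau)^2}k\le\frac{\varepsilon^2}{k(\tau+\varepsilon)}\le\frac4n.$$
With $n/L$ examples, the total variation distance between the two samples is thus at most $\sqrt{4/L}\le1/2$. Any learner misses each sign with probability at least $1/4$, and each miss costs $\varepsilon/(2k)$. Its expected excess error is at least $\varepsilon/8>\varepsilon/10$.

**Two groups conflict.** Otherwise, $\psi(c_g/4)\le\varepsilon_g$ for every $g$. Then every $c_g\ge4$, and (★) holds on the diagonal. It must therefore fail for two distinct groups $P,Q$, with targets $\Delta\le\varepsilon$.

Failure at $B=1$ gives $\psi(\min\{c_P,c_Q\})>\Delta\ge\psi(c_P/4)$, so $c_Q<c_P/4$. For $B\le\sqrt{c_P/c_Q}$, the minimum in (★) equals $Bc_Q$, so (3) holds. Proposition 3 now applies. A learner that achieved $\Delta/10$ and $\varepsilon/10$ would make its left-hand side at most $0.6<0.9$, which is a contradiction. ∎
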